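\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\Id}{\mathrm{Id}}

\title{Hidden relations and single-input control of the quantum symmetric rotor in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric rigid body in $\mathbf R^N$, $N\geq3$, carries a dipole along its axis and is driven by one linearly polarized field. Its Schr\"odinger equation splits into angular momentum sectors, and we determine which parts of these are forced to evolve in the same way. For $N=3$ all such relations come from isometries of the configuration space. For every $N\geq4$ there are others, and for $N\geq5$ they tie together arbitrarily many sectors. We also prove that the list is complete: if the amplitude of the field is unconstrained, every unitary operator compatible with it is a strong limit of propagators at any prescribed time $T>0$.
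\end{abstract}

\section{Introduction}

\subsection{Physical model}
Fix $N\geq3$. Let $G={\rm SO}(N)$, let $e$ be the last basis vector of $\mathbf R^N$, and let $K={\rm SO}(N-1)$ be its stabilizer. The vector $e$ is both the axis of the body and the polarization of the field, so the polar angle of $g\in G$ is given by $\cos\beta=\langle ge,e\rangle$. We denote by $J_{ab}$, $a<b$, the generators of the rotations in the coordinate planes, and also the corresponding left-invariant vector fields. The rotor obeys
\begin{equation}\label{eq:top}
\ii\dot\psi=(H_{\rm rot}-u\,\delta\cos\beta)\psi,\qquad
H_{\rm rot}=-A\sum_{a<N}J_{aN}^2-C\sum_{a<b<N}J_{ab}^2,
\end{equation}
in $L^2(G)$, where $A,C,\delta>0$. The control $u$ is real and integrable, and $\Upsilon^u_T$ is the propagator at time $T$. This is the quantum version of the multidimensional Lagrange top \cite{Bel}.

Put $n=\lfloor N/2\rfloor$ and $r=\lfloor (N-1)/2\rfloor$. We label the irreducible representations $V_l$ of $G$ and $V_m$ of $K$ by their shifted highest weights:
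\[
l_i=\lambda_i+\tfrac N2-i\quad(i\leq n),\qquad m_j=\mu_j+\tfrac{N-1}2-j\quad(j\leq r).
\]
The Casimir operator $\mathcal C=-\sum J_{ab}^2$ acts on $V_l$ as $|l|^2-|\rho|^2$, where $\rho$ labels the trivial representation. The Casimir operator of $K$ acts on $V_m$ by a scalar $c(m)$ of the same form. By the branching rule \cite{GT,Mol}, $V_l$ contains $V_m$ at most once, and contains it exactly when
\begin{equation}\label{eq:inter}
l_1>m_1>l_2>\dots>l_r>|m_r|\ \ (N\text{ odd}),\qquad
l_1>m_1>\dots>m_r>|l_{r+1}|\ \ (N\text{ even}).
\end{equation}
The \emph{sector} $(m,k)$ is the closed span of the functions $g\mapsto\langle gv',v\rangle$, with $v\in V_m\subset V_l$ and $v'\in V_k\subset V_l$. Here $m$ and $k$ are the angular momenta about the axis, in the laboratory and in the body. The sectors are the isotypic components of $L^2(G)$ under $K\times K$, so they are invariant under \eqref{eq:top}.

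For $N=3$, Chambrion and Pozzoli \cite{CP} found that the sectors $(m,k)$, $(k,m)$, $(-m,-k)$ and $(-k,-m)$ evolve identically up to known phases, and that the others can be controlled simultaneously. These \emph{related dynamics} have a geometric cause: the maps $g\mapsto g^{-1}$ and conjugation by ${\rm diag}(1,-1,-1)$ preserve $\mathcal C$ and $\cos\beta$. We ask whether related dynamics always have such a cause, and what they are in dimension $N$.

\subsection{Contribution and main results}
In the sector $(m,k)$, each coordinate $l_i$ runs through a set $I_i$ of consecutive points of $\frac N2+\mathbf Z$. We call $I_i$ a \emph{box} and its points \emph{sites}. By \eqref{eq:inter},
\[
I_1=\{l>\max(|m_1|,|k_1|)\},\qquad I_i=\{\max(|m_i|,|k_i|)<l<\min(m_{i-1},k_{i-1})\}\quad(2\leq i\leq r).
\]
For even $N$ there is a last box $I_n=\{-\nu,\dots,\nu\}$, where $\nu+\frac12=\min(m_r,k_r)$. We only consider sectors whose boxes are nonempty, since the others are zero.

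\begin{definition}
If $N$ is odd, each sector is one \emph{block}, with \emph{charge} $q={\rm sgn}(m_rk_r)\min(|m_r|,|k_r|)$.

If $N$ is even, each sector splits under $l_n\mapsto-l_n$, in the basis constructed in Lemma~\ref{lem:entries}. It has an even block, with last box $\{0,\dots,\nu\}$, and, if $\nu\geq1$, an odd block, with last box $\{1,\dots,\nu\}$. Both have charge $q=0$.

The \emph{signature} $\sigma$ of a block consists of its charge and of those of its boxes that have more than one site. We let $\mathcal K_\sigma$ be the $\ell^2$ space over the product of these boxes.
\end{definition}

\begin{theorem}\label{thm:main}
Let $N\geq3$ and $A,C,\delta>0$.
\begin{itemize}
\item[(i)] A block $\mathfrak b$ of signature $\sigma$ in the sector $(m,k)$ can be identified with $\overline{V}_m\otimes V_k\otimes\mathcal K_\sigma$ in such a way that, for all $T$ and $u$,
\[
\Upsilon^u_T|_{\mathfrak b}=e^{-\ii T\theta_{\mathfrak b}}\,\Id\otimes\Upsilon^{u,\sigma}_T .
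\]
Here $\theta_{\mathfrak b}$ is the constant \eqref{eq:theta}, and $\Upsilon^{u,\sigma}_T$ depends on the block only through its signature.
\item[(ii)] Let $T>0$, and choose a unitary operator $U_\sigma$ of $\mathcal K_\sigma$ for each signature $\sigma$. There is a sequence of controls $u_j\in L^1([0,T],\mathbf R)$ such that $\Upsilon^{u_j,\sigma}_T\to U_\sigma$ strongly for every $\sigma$.
\end{itemize}
\end{theorem}

Thus two blocks have related dynamics if and only if they have the same signature. The theorem also describes all approximately reachable states. Write $L^2(G)=\bigoplus_\sigma\mathcal M_\sigma\otimes\mathcal K_\sigma$, where each $\mathcal M_\sigma$ is finite-dimensional. Let $\varrho_\sigma(\psi)$ be the reduced density matrix of $\psi$ on $\mathcal M_\sigma$, and let $\Theta$ act as $\theta_{\mathfrak b}$ on each block. Two vectors of $\mathcal M_\sigma\otimes\mathcal K_\sigma$ have the same reduced matrix exactly when they differ by some $\Id\otimes U_\sigma$. Hence $\psi_1$ is approximately reachable from $\psi_0$ at time $T>0$ if and only if
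\[
\varrho_\sigma(\psi_1)=e^{-\ii T\Theta}\varrho_\sigma(\psi_0)e^{\ii T\Theta}\quad\text{for all }\sigma .
\]

The signature forgets two things. It is unchanged when $m_j$ and $k_j$ are exchanged \emph{for a single index $j$}, and it does not record the positions of the one-site boxes. Both lead beyond geometry. Call \emph{geometric symmetry} any isometry of the bi-invariant metric of $G$ that preserves $\cos\beta$.

\begin{proposition}\label{prop:geo}
\begin{itemize}
\item[(a)] Geometric symmetries permute the sectors, with orbits of bounded size. For $N=3$, the orbits are the classes of sectors with the same signature.
\item[(b)] For every $N\geq4$, there are blocks with the same signature whose sectors lie in different orbits.
\item[(c)] Let $N\geq5$. If $|m_j|>|k_j|$ for all $j$, exchanging only $m_1$ and $k_1$ preserves the signatures and changes the orbit. Moreover, the number of sectors that share a signature is unbounded.
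\end{itemize}
\end{proposition}

\subsection{A brief survey of the literature}

\subsubsection{Related dynamics}
The closest work is \cite{CP}, which treats $N=3$ in large time by perturbing the spectrum with a static field. Tops in $\mathbf R^3$ driven by three fields are studied in \cite{BPS,Poz}.

The coupling coefficients behind Theorem~\ref{thm:main}(i) are classical. They go back to Gelfand and Tsetlin \cite{GT}, and our derivation follows the method of characteristic identities \cite{Gou}. The radial equations are those of matrix spherical functions on spheres \cite{TZ}. It is also familiar from separation of variables that certain tensor harmonics obey a scalar radial equation \cite{Hig}; this is an instance of the erasure of one-site boxes.

\subsubsection{Control in small time}
With several inputs, small-time approximate controllability is known on tori and Euclidean spaces \cite{BP1,BP2} and on compact normal homogeneous spaces \cite{Par}. See also \cite{CP2} for linear molecules. The single-input results of \cite{BCC,CM} rely on rapid growth of the spectrum of the drift.

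We borrow the fast phase limit of \cite{DN}, and the idea from \cite{BP1} that contracting space contracts time. Focusing a rotor with strong pulses is due to Averbukh and Arvieu \cite{AA}. The use of a Kerr term to control an oscillator is due to Lloyd and Braunstein \cite{LB}.

\subsubsection{Novelty of the contribution}
To our knowledge, the related dynamics of \eqref{eq:top} had not been classified for $N\geq4$, and their non-geometric nature had not been noticed. The controllability statement holds for propagators, in every dimension and at every prescribed time. It rests on a test for radial equations with non-commuting matrix coefficients.

\subsection{Content of the paper}
Section~\ref{sec:test} proves the abstract test. Section~\ref{sec:rel} classifies the blocks and proves Theorem~\ref{thm:main} and Proposition~\ref{prop:geo}. Section~\ref{sec:ex} works out an example.

\section{Simultaneous controllability: an approach through the poles}\label{sec:test}

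\subsection{Matrix rotors}
Let $\sa,\sbb$ be nonnegative Hermitian operators on a finite-dimensional space $W$. They need not commute. On $L^2(0,\pi)\otimes W$, let $L$ be the Friedrichs extension from $C_c^\infty(0,\pi)\otimes W$ of
\begin{equation}\label{eq:L}
-\partial_\beta^2+\mathsf V(\beta),\qquad
\mathsf V=\tfrac14\big(\sa^2-\tfrac14\big)\cot^2\tfrac\beta2+\tfrac14\big(\sbb^2-\tfrac14\big)\tan^2\tfrac\beta2 .
\end{equation}
We consider the system $\ii\dot\psi=(L-u\cos\beta)\psi$.

\begin{definition}
A unitary operator is \emph{fast} if it is a strong limit of propagators whose times tend to $0$. The set of fast operators multiplied by scalar phases is denoted by $\mathcal S$. An operator is \emph{admissible of duration $T$} if it is a finite product of elements of $\mathcal S$ and of propagators whose times add up to $T$.
\end{definition}

The fast operators and $\mathcal S$ are semigroups, strongly closed in the unitary group. A unitary strong limit of admissible operators whose durations tend to $0$ belongs to $\mathcal S$. Since $\mathcal S$ ignores phases, we may replace $-\cos\beta$ by $\zeta=1-\cos\beta$.

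We often use Duhamel's estimate: for a smooth curve $f_t$ in $D(L)$,
\begin{equation}\label{eq:duh}
\|\Upsilon^u_Tf_0-f_T\|\leq\int_0^T\|(\ii\partial_t-L-u\zeta)f_t\|\,dt .
\end{equation}
We also use that, in a separable infinite-dimensional space, the special unitary groups of the spans of finitely many basis vectors have a strongly dense union in the unitary group.

\subsection{A small-time controllability test}

\begin{theorem}\label{thm:test}
Every unitary operator in the von Neumann algebra generated by $\cos\beta$ and by $e^{\ii tL}$, $t\in\mathbf R$, is fast.
\end{theorem}

\begin{proof}
We concentrate the state at a pole, act on it there, and spread it out again. The north pole sees only $\sa$, and the south pole only $\sbb$. Let $\Pi_a$ be the spectral projections of $\sa$.

\medskip\noindent\textbf{Step 1: two families of phases.}
By \eqref{eq:duh} on $C_c^\infty$, we have $e^{-\ii(\tau L+c\zeta)}\to e^{-\ii c\zeta}$ strongly as $\tau\to0$. So $e^{\ii c\zeta}\in\mathcal S$ for all real $c$.

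Now let $c\geq0$ and $\varphi=\sqrt c\cos\beta$. On $C_c^\infty$,
\[
\tau e^{\ii\varphi/\sqrt\tau}Le^{-\ii\varphi/\sqrt\tau}=c\sin^2\beta+O(\sqrt\tau).
\]
The same estimate therefore gives $e^{\ii\varphi/\sqrt\tau}e^{-\ii\tau L}e^{-\ii\varphi/\sqrt\tau}\to e^{-\ii c\sin^2\beta}$. Since $\zeta^2=2\zeta-\sin^2\beta$, we get $e^{\ii c\zeta^2}\in\mathcal S$ for $c\geq0$.

\medskip\noindent\textbf{Step 2: control near the north pole.}
For $f\in L^2(0,\infty)\otimes W$ and $\eta>0$, put $(D_\eta f)(\beta)=\eta^{-1/2}f(\beta/\eta)$, $0<\beta<\pi$. Let $\mathcal S_0$ be the set of unitary operators $U$ with the following property: there are admissible operators $Z_\eta$, with durations tending to $0$, such that
\[
Z_\eta D_\eta f-D_\eta Uf\to0\quad\text{as }\eta\to0,\text{ for every }f.
\]
This is a strongly closed semigroup. We claim that it contains every unitary operator of the form $\sum_aU_a\otimes\Pi_a$.

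Let $y$ be the variable on $(0,\infty)$. By Step 1, $\mathcal S_0$ contains $e^{\ii cy^2}$ for all $c$, and $e^{\ii cy^4}$ for $c\geq0$. Consider the oscillator
\[
\Lambda=\tfrac12\big(-\partial_y^2+(\sa^2-\tfrac14)y^{-2}+y^2\big).
\]
Its eigenvectors are $\phi_j^a\otimes w$, where $w\in{\rm ran}\,\Pi_a$ and $\phi_j^a$ is the normalized Laguerre function proportional to $y^{a+1/2}e^{-y^2/2}L_j^a(y^2)$. The eigenvalues are $2j+a+1$. Let $\mathcal D$ be the algebraic span of these eigenvectors.

Let $\chi$ be a cutoff equal to $1$ near $0$ and to $0$ near $\pi$. For $f\in\mathcal D$, the function $\chi D_\eta f$ satisfies the Friedrichs condition at $0$, so it lies in $D(L)$. On the support of $\chi$, with $\beta=\eta y$,
\[
\eta^2(L+2\eta^{-4}\zeta)=2\Lambda+O\big(\eta^2(1+y^4)\big).
\]
Apply the control $2\eta^{-4}$ for a time $c\eta^2/2$. By \eqref{eq:duh}, $e^{-\ii c\Lambda}\in\mathcal S_0$ for $c\geq0$.

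Call a self-adjoint operator \emph{available} if its whole unitary group lies in $\mathcal S_0$. By recurrence, one sign of time is enough when the spectrum is pure point. So $\Lambda$ and $y^2$ are available. We use two standard facts.
\begin{itemize}
\item If self-adjoint operators $Y_i$ are defined on $\mathcal D$ and their finite sum $Y$ is essentially self-adjoint there, then $(\prod_ie^{\ii tY_i/p})^p\to e^{\ii tY}$ strongly as $p\to\infty$ \cite{Che}.
\item Convergence on a common core implies strong convergence of the unitary groups \cite[Theorems VIII.21 and VIII.25]{RS}.
\end{itemize}

On $\mathcal D$ we have $y^2=\Lambda-R-R^*$, where $R\phi_j^a=\sqrt{(j+1)(j+a+1)}\,\phi_{j+1}^a$. The average of $e^{\ii\theta\Lambda}y^4e^{-\ii\theta\Lambda}$ over $\theta=0,\pi/3,2\pi/3$ is
\[
Y=\Lambda^2+RR^*+R^*R=\tfrac32\Lambda^2+\tfrac12(1-\sa^2).
\]
The product formula gives $e^{\ii tY}\in\mathcal S_0$ for $t\geq0$, so $Y$ is available.

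A finite real combination of the operators $e^{\ii tY}y^2e^{-\ii tY}$ is tridiagonal, with off-diagonal entries $O(j)$. By Carleman's criterion it is essentially self-adjoint on $\mathcal D$, hence available. Let $\lambda$ be an eigenvalue of $\Lambda$. Passing to the limit, the mean value over $t\in\mathbf R$ of
\[
\cos\big(6(\lambda+1)t+\theta\big)\,e^{\ii tY}y^2e^{-\ii tY}
\]
is available. It equals $-\frac12(e^{-\ii\theta}R_\lambda+e^{\ii\theta}R_\lambda^*)$, where
\[
R_\lambda=\sum_{2j+a+1=\lambda}\tfrac12\sqrt{(\lambda+1)^2-a^2}\;|\phi^a_{j+1}\rangle\langle\phi^a_j|\otimes\Pi_a .
\]

The complex span of the available finite-rank operators is a Lie algebra. It contains $R_\lambda$ and $R_\lambda^*$. Bracketing repeatedly with $[R_\lambda,R_\lambda^*]$ shows that it contains $R_\lambda(R_\lambda^*R_\lambda)^p$ for every $p$. The coefficients in $R_\lambda$ are positive and distinct, so by Vandermonde's determinant it contains each summand of $R_\lambda$. These summands and their adjoints generate the special linear algebra of any finite number of levels, independently for each $a$. The claim follows by density.

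\medskip\noindent\textbf{Step 3: collapse onto the north pole.}
For $h>0$, use the control $u(t)=(h-3t)^{-2}$ on $[0,h/3)$. Put
\[
\eta=(1-3t/h)^{1/3},\qquad \tau=1-\eta,\qquad
\psi(t,\beta)=\eta^{-1/2}e^{-\ii\beta^2/(4h\eta^3)}\phi(\tau,\beta/\eta).
\]
A direct computation turns the equation into
\begin{equation}\label{eq:lens}
\ii\partial_\tau\phi=-h\,\partial_y^2\phi+h^{-1}E\phi+h\eta^2\mathsf V(\eta y)\phi,\qquad
E=\frac{1-\cos\eta y-\eta^2y^2/2}{\eta^4}.
\end{equation}
The initial state $f$ becomes $e^{\ii y^2/(4h)}f$. The function $E$ is entire in $(\eta,y)$, so it is regular at the final time $\tau=1$.

We solve $S_\tau+S_y^2+E=0$ with $S(0,y)=y^2/4$. The characteristics are
\[
y_{\tau\tau}=2\eta^{-3}(\eta y-\sin\eta y),\qquad y(0)=y_\tau(0)=y_0\in(0,\pi).
\]
By convexity, $y\geq y_0$. In the variable $\xi=-\log\eta$, the angle $\beta=\eta y$ solves the damped pendulum equation
\[
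\beta_{\xi\xi}+3\beta_\xi+2\sin\beta=0,\qquad\beta(0)=y_0,\quad\beta_\xi(0)=0.
\]
Its energy decreases, so $\beta\leq y_0$ and $\beta\to0$. The linearization at $0$ has eigenvalues $-1$ and $-2$, hence $\beta=O(\eta^{3/4})$. Then $0\leq y_{\tau\tau}\leq y^3/3=O(\eta^{-3/4})$, which is integrable. So the characteristics extend smoothly to $\tau=1$.

The derivative $\mathsf j=\partial y/\partial y_0$ solves $\mathsf j_{\tau\tau}=2\eta^{-2}(1-\cos\eta y)\,\mathsf j$, with $\mathsf j(0)=\mathsf j_\tau(0)=1$. Thus $\mathsf j\geq1$. The characteristics do not cross, and $S$ is smooth up to $\tau=1$ on the region that they sweep.

For $f\in C_c^\infty(0,\pi)\otimes W$, define $f_\tau$ by $f_\tau(y(\tau,y_0))=\mathsf j^{-1/2}f(y_0)$, and by zero elsewhere. Then $e^{\ii S/h}f_\tau$ solves \eqref{eq:lens} up to the remainder
\[
h\,e^{\ii S/h}\big(\partial_y^2-\eta^2\mathsf V(\eta y)\big)f_\tau .
\]
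On the support of $f_\tau$, $y$ stays away from $0$ and $\eta y$ stays away from $\pi$. So the remainder is $O(h)$, uniformly in $\tau<1$.

Stop the control at the scale $\eta$, and then apply $e^{\ii\zeta/(2h\eta^3)}\in\mathcal S$. This cancels the quadratic phase up to $O(\eta y^4/h)$. We obtain an admissible operator $Z^+_{h,\eta}$ of duration less than $h/3$. The formula $\Omega_h^\pm f=e^{\pm\ii S(1,\cdot)/h}f_1$ defines isometries from $L^2(0,\pi)$ into $L^2(0,\infty)$, which we let act trivially on $W$. By \eqref{eq:duh} and density, every $f$ satisfies
\begin{equation}\label{eq:in}
\lim_{h\to0}\limsup_{\eta\to0}\|Z^+_{h,\eta}f-D_\eta\Omega_h^+f\|=0 .
\end{equation}

Let $Z^-_{h,\eta}$ consist of the same phase, followed by the time-reversed control. Apply \eqref{eq:in} to the system with the complex conjugate matrices $\bar\sa,\bar\sbb$, then conjugate and reverse time. This gives
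\begin{equation}\label{eq:out}
\lim_{h\to0}\limsup_{\eta\to0}\|Z^-_{h,\eta}D_\eta\Omega_h^-f-f\|=0 .
\end{equation}

\medskip\noindent\textbf{Step 4: operators that depend on one matrix.}
Let $U=\sum_aU_a\otimes\Pi_a$ be unitary on $L^2(0,\pi)\otimes W$, and let $\mathcal F\subset L^2(0,\pi)$ be finite-dimensional. Fix $h$ so small that the errors in \eqref{eq:in} on $\mathcal F\otimes W$, and in \eqref{eq:out} on $U(\mathcal F\otimes W)$, are small.

Choose unitary operators $\tilde U_a$ of $L^2(0,\infty)$ with $\tilde U_a\Omega_h^+=\Omega_h^-U_a$ on $\mathcal F$. Step 2 provides operators $Z_\eta$ for $\sum_a\tilde U_a\otimes\Pi_a$. For small $\eta$, the product $Z^-_{h,\eta}Z_\eta Z^+_{h,\eta}$ is close to $U$ on $\mathcal F\otimes W$, and its duration is less than $h$. Hence $U\in\mathcal S$.

The change $(\beta,u)\mapsto(\pi-\beta,-u)$ gives the same conclusion with $\sbb$ in place of $\sa$.

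\medskip\noindent\textbf{Step 5: combining the two poles.}
Let $\mathcal A$ be the unital algebra generated by $\sa$ and $\sbb$. Let $\mathfrak U$ be the unitary group of $\mathcal B(L^2(0,\pi))\otimes\mathcal A$, and let $E_{ij}$ be matrix units of $L^2(0,\pi)$.

The two groups of Step 4 generate a closed group contained in $\mathcal S$. The complex Lie algebra spanned by its finite-rank generators contains $E_{ij}\otimes p$ for $p=\Id,\sa,\sbb$. For $i\neq i'$,
\[
[E_{ij}\otimes p,\,E_{ji'}\otimes p']=E_{ii'}\otimes pp',
\]
so this Lie algebra contains $E_{ii'}\otimes\mathcal A$. As $\mathcal A$ is a sum of full matrix algebras, we obtain the finite special unitary groups of every summand. By density, $\mathfrak U\subset\mathcal S$.

It remains to remove the scalar phase. The fast scalars form a closed subsemigroup of the circle, hence a group. If $U\in\mathfrak U$ is fast, then $zU^{-1}$ is fast for some phase $z$. So $z$ is fast, and therefore $U^{-1}$ is fast. Thus the fast elements of $\mathfrak U$ form a closed group containing all commutators of $\mathfrak U$. This group contains the special unitary groups above, so it is all of $\mathfrak U$.

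Finally, every unitary operator of $W$ that commutes with $\sa$ and $\sbb$ commutes with $L$ and $\cos\beta$. By the bicommutant theorem, the algebra in the statement is contained in $\mathcal B(L^2(0,\pi))\otimes\mathcal A$.
\end{proof}

\section{Classification of the related dynamics}\label{sec:rel}

\subsection{Matrix elements of the interaction}
The \emph{walls} of a box $I$ are $\min I-\frac12$ and, if $I$ is finite, $\max I+\frac12$. For a given block, put
\[
P(s)=(s^2-q^2)\prod_{p\text{ wall}}(s^2-p^2),\qquad
Q(s,t)=\big(s^2-(t-\tfrac12)^2\big)\big(s^2-(t+\tfrac12)^2\big),
\]
where the product runs over the walls of all its boxes. Let $B$ denote multiplication by $\cos\beta$, and let $\epsilon_i$ be the coordinate vectors.

\begin{lemma}\label{lem:entries}
Each block has the form $\overline V_m\otimes V_k\otimes\ell^2(I_1\times\dots\times I_n)$. The last factor has an orthonormal basis $|l\rangle$ in which $\mathcal C=|l|^2-|\rho|^2$, and in which the only nonzero entries of $B$ are
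\begin{align}
\langle l+\epsilon_i|B|l\rangle=\langle l|B|l+\epsilon_i\rangle&=\left|\frac{P(s)}{s^2(4s^2-1)\prod_{j\neq i}Q(s,l_j)}\right|^{1/2}>0,\qquad s=l_i+\tfrac12,\label{eq:hop}\\
\langle l|B|l\rangle&=\frac{q\prod_{p\text{ wall}}p}{\prod_j(l_j^2-\frac14)}\qquad\text{if }q\neq0.\label{eq:diag}
\end{align}
When $l_i=0$, the quotient $(s^2-\frac14)/(4s^2-1)$ in \eqref{eq:hop} is read as $\frac12$.
\end{lemma}

\begin{proof}
We first work in a whole sector, with the normalized functions $(\dim V_l)^{1/2}\langle gv',v\rangle$.

The product $V_l\otimes\mathbf C^N$ is multiplicity free. Its constituents $V_{l'}$ are those with $l'=l\pm\epsilon_i$ that are labels of representations, together with $l'=l$ when $N$ is odd and $l_r>\frac12$. For $v\in V_m\subset V_l$, the component of $v\otimes e$ in $V_{l'}$ is $w_m(l,l')v$ for some scalar $w_m(l,l')$. Since $\cos\beta=\langle ge,e\rangle$,
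\begin{equation}\label{eq:ww}
\langle l'|B|l\rangle=(\dim V_l/\dim V_{l'})^{1/2}\,w_k(l,l')\,\overline{w_m(l,l')} .
\end{equation}

\medskip\noindent\textbf{Step 1: moduli.}
Consider $F=\frac{N-1}2-\sum_{a<b}J_{ab}\otimes J_{ab}$ on ${\rm Hom}_K(V_m,V_l\otimes\mathbf C^N)$. On the constituent $V_{l'}$ it has the eigenvalue $\alpha(l')=\frac12(|l'|^2-|l|^2)$. This is $\frac12\pm l_i$ for $l'=l\pm\epsilon_i$, and $0$ for $l'=l$.

The orthogonal complement of the map $v\mapsto v\otimes e$ is the sum of the spaces ${\rm Hom}_K(V_m,V_{m'}\otimes e^\perp)$ over $V_{m'}\subset V_l$. The compression of $F$ to it involves only the $J_{ab}$ with $b<N$, so its eigenvalues are $\frac12+\frac12(|m|^2-|m'|^2)$. These are $\mp m_j$ for $m'=m\pm\epsilon_j$, and $\frac12$ for $m'=m$. The last case occurs when $N$ is even and $m_r>\frac12$.

Put $P_m(z)=\prod_j(z^2-m_j^2)$. Cramer's rule for the resolvent of $F$ gives
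\begin{equation}\label{eq:cramer}
\sum_{l'}\frac{|w_m(l,l')|^2}{z-\alpha(l')}=\frac{P_m(z)\,\varpi(z)}{\prod_i\big((z-\frac12)^2-l_i^2\big)},\qquad
\varpi(z)=\begin{cases}1/z&N\text{ odd},\\ z-\frac12&N\text{ even}.\end{cases}
\end{equation}

This formula remains true when \eqref{eq:inter} forbids some $l'$ and $m'$, because the missing poles and zeros coincide in pairs:
\begin{itemize}
\item $l+\epsilon_{j+1}$ and $m-\epsilon_j$ are both forbidden when $l_{j+1}+\frac12=m_j$.
\item $l-\epsilon_j$ and $m+\epsilon_j$ are both forbidden when $l_j-\frac12=m_j$.
\item A negative last coordinate is treated in the same way, with its step reversed.
\item If $N$ is odd, $l_r=\frac12$ and $m_r=0$, two poles and two zeros disappear at $0$.
\item If $N$ is even, $m_r=\frac12$ and $l_n=0$, two poles and two zeros disappear at $\frac12$.
\end{itemize}

The eigenvalues $\alpha(l')$ that remain are distinct, except for $l'=l\pm\epsilon_n$ when $N$ is even and $l_n=0$. In that case $V_l$ extends to ${\rm O}(N)$. The matrix ${\rm diag}(-1,\dots,-1,1)$ commutes with $K$, fixes $e$ and exchanges the two constituents. So they share the residue equally.

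Let $l'=l+\epsilon_i$ and $s=l_i+\frac12$. We take the residue of \eqref{eq:cramer} at $s$ for $l$, and at $-s$ for $l'$. Since $Q(s,l_j)=(l_i^2-l_j^2)((l_i+1)^2-l_j^2)$, this gives
\[
|w_m(l,l')|^2|w_m(l',l)|^2=\frac{P_m(s)^2}{\kappa(s)\prod_{j\neq i}Q(s,l_j)},\qquad
\kappa(s)=\begin{cases}s^2(4s^2-1)&N\text{ odd},\\4&N\text{ even}.\end{cases}
\]
As $B$ is Hermitian, \eqref{eq:ww} yields
\begin{equation}\label{eq:mod}
|\langle l'|B|l\rangle|^2=\left|\frac{P_m(s)P_k(s)}{\kappa(s)\prod_{j\neq i}Q(s,l_j)}\right| .
\end{equation}
If $l$ and $l'$ both lie in the product of the boxes, $|s|$ is none of the numbers $|m_j|,|k_j|$. So this entry is nonzero.

\medskip\noindent\textbf{Step 2: the diagonal.}
It can be nonzero only if $N$ is odd and $l_r>\frac12$. The Pfaffians of the subalgebras $\mathfrak{so}(N-1)$ that fix the coordinate axes form a vector operator. Its component along $e$ acts on $V_m$ as a fixed nonzero multiple of $m_1\cdots m_r$ \cite{Mol}. This operator realizes the embedding $V_l\to V_l\otimes\mathbf C^N$, so $w_m(l,l)=\gamma_l\,m_1\cdots m_r$ with $\gamma_l$ independent of $m$.

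The residue of \eqref{eq:cramer} at $0$ gives $|\gamma_l|^{-2}=\prod_j(l_j^2-\frac14)$. Hence the diagonal entry is $\prod_jm_jk_j/\prod_j(l_j^2-\frac14)$, which is \eqref{eq:diag}.

\medskip\noindent\textbf{Step 3: phases.}
Since $|\nabla\cos\beta|^2=1-\cos^2\beta$, we have
\begin{equation}\label{eq:double}
[B,[\mathcal C,B]]=2(1-B^2).
\end{equation}
Let $i<j$ and take the entry of \eqref{eq:double} from $l$ to $l+\epsilon_i+\epsilon_j$. Let $t_i$ and $t_j$ be the products of the entries of $B$ along the paths through $l+\epsilon_i$ and $l+\epsilon_j$. We get
\[
(l_i-l_j+1)\,t_i=(l_i-l_j-1)\,t_j .
\]
Here $l_i-l_j\geq2$, because $l_j+1$ still lies in a lower box than $l_i$. So $t_i/t_j>0$, and the phases of $B$ have trivial holonomy around each elementary square. The square complex of a product of intervals is simply connected. We can therefore change the phases of the basis vectors to make all off-diagonal entries positive.

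\medskip\noindent\textbf{Step 4: blocks.}
For odd $N$ we have $P=P_mP_k$, and the proof is complete.

For even $N$, the matrix \eqref{eq:mod} is invariant under $l_n\mapsto-l_n$. Restrict it to even and to odd vectors. The entries are unchanged, except that the one from $l_n=0$ to $l_n=1$ is multiplied by $\sqrt2$. In both blocks $P(s)=s^2(s^2-\frac14)P_m(s)P_k(s)$, which gives \eqref{eq:hop}.
\end{proof}

If a box $I_j$ has a single site $l_j$, its walls are $l_j\pm\frac12$. They cancel $Q(s,l_j)$ in \eqref{eq:hop} and $l_j^2-\frac14$ in \eqref{eq:diag}. So such boxes can be erased, and the matrix of $B$ depends only on the signature. We call it $B_\sigma$. We also let $H_\sigma$ be the diagonal operator $\sum l_j^2$ on $\mathcal K_\sigma$, summed over the boxes of $\sigma$.

\subsection{Different signatures are independent}
Fix a finite set of signatures of the $N$-dimensional rotor. On $\bigoplus\mathcal K_\sigma$, let $H=\bigoplus H_\sigma$ and $B=\bigoplus B_\sigma$. For $\omega\in\mathbf Z$, the part of $B$ that raises $H$ by $\omega$ is
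\[
B^{(\omega)}=\frac1{2\pi}\int_0^{2\pi}e^{-\ii\omega t}e^{\ii tH}Be^{-\ii tH}\,dt .
\]

\begin{lemma}\label{lem:indep}
The von Neumann algebra $\mathfrak N$ generated by the operators $B^{(\omega)}$ is $\bigoplus_\sigma\mathcal B(\mathcal K_\sigma)$.
\end{lemma}

\begin{proof}
The vector $|l\rangle$ and its neighbours have distinct energies, so each $B^{(\omega)}$ maps it to a multiple of one basis vector. By \eqref{eq:hop}, the graph of $B_\sigma$ is connected. Hence $\mathfrak N$ contains $\mathcal B(\mathcal K_\sigma)$ as soon as it contains the projection onto one basis vector of $\mathcal K_\sigma$.

Number the boxes of $\sigma$ as $I_1,\dots,I_d$ in decreasing order. A \emph{column} is a choice of $(l_2,\dots,l_d)$. In the \emph{bottom column}, each $l_j$ is minimal. Let $s-\frac12$ be a large site. Then $B^{(2s)*}B^{(2s)}$ is diagonal and supported on $l_1=s-\frac12$. On a given column, its eigenvalue is $\Psi(s)/(s^2(4s^2-1))$, where
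\[
\Psi(s)=\frac{P(s)}{\prod_{j\geq2}Q(s,l_j)} .
\]
There are finitely many columns. So for large $s$, two of these eigenvalues agree only if the rational functions $\Psi$ agree.

Regard $\Psi$ as a function of $s^2$, and list its zeros $\mathtt Z$ and poles $\mathtt P$ in decreasing order. Suppose first that the column is \emph{regular}, meaning that $0\notin I_d$ or $l_d=0$. After cancellation within each box, the poles lie strictly between the walls of that box, so nothing else cancels. The resulting word is $\mathtt Z\,w_2\cdots w_d\,\mathtt Z$. Its first letter is the wall of $I_1$, its last letter is $|q|$, and
\[
w_j=\mathtt{ZP}\ \text{ if }l_j=\min I_j,\qquad w_j=\mathtt{PZ}\ \text{ if }l_j=\max I_j,\qquad w_j=\mathtt{ZPPZ}\ \text{ otherwise}.
\]

The word $(\mathtt{ZP})^{d-1}$ has only one decomposition into these three pieces. So a regular column with the same $\Psi$ as a bottom column is itself a bottom column. For a bottom column, the zero and the pole of $w_j$ are at $\max I_j+\frac12$ and $\min I_j+\frac12$. Thus $\Psi$ determines all the boxes and $|q|$.

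If a column is not regular, then $I_d=\{0,\dots,\nu\}$ and $l_d\geq1$. Its function $\Psi$ is unchanged when $I_d$ is replaced by $\{1,\dots,\nu\}$, and erased if $\nu=1$. It therefore has the same $\Psi$ as a regular column whose boxes do not contain $0$.

Now consider the basis vector with $l_1=s-\frac12$ in the bottom column of $\sigma$. Take the joint spectral projection of $B^{(2s)*}B^{(2s)}$ and $B^{(0)}$ that contains it. By \eqref{eq:diag}, $B^{(0)}$ separates $q$ from $-q$ when $q\neq0$.

If a box of $\sigma$ contains $0$, this projection has rank one, so $\mathcal B(\mathcal K_\sigma)\subset\mathfrak N$. For any other $\sigma$, the additional vectors in its range belong to signatures that contain $0$. These have already been treated, so their projections can be subtracted.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
On the sector $(m,k)$ we have $H_{\rm rot}=A\,\mathcal C+(C-A)c(k)$. By Lemma~\ref{lem:entries} and the erasure of one-site boxes, the Hamiltonian on a block is
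\[
\theta_{\mathfrak b}+\Id\otimes(AH_\sigma-u\delta B_\sigma),
\]
where
\begin{equation}\label{eq:theta}
\theta_{\mathfrak b}=(C-A)\,c(k)+A\Big(\sum_{I_j=\{l_j\}}l_j^2-|\rho|^2\Big).
\end{equation}
This proves (i).

For (ii), we first put $\mathcal C$ in the form \eqref{eq:L}. The functions of a sector are the matrix elements of the maps $\Phi:G\to{\rm Hom}(V_k,V_m)$ that are equivariant under left and right multiplication by $K$. Such a map is determined by its values at $g_\beta=\exp(\beta J_{N-1,N})$, $0<\beta<\pi$. These values lie in ${\rm Hom}_M(V_k,V_m)$, where $M={\rm SO}(N-2)$. The Haar measure induces the weight $\sin^{N-2}\beta$.

Let $Y_a=J_{a,N-1}$ for $a\leq N-2$. The derivative of $\Phi$ along $Y_a$ is $\Phi Y_a$. Since ${\rm Ad}(g_\beta^{-1})Y_a=\cos\beta\,Y_a\pm\sin\beta\,J_{aN}$, the derivative along $J_{aN}$ is $\pm(Y_a\Phi-\cos\beta\,\Phi Y_a)/\sin\beta$. In the Hilbert--Schmidt norm, the squares of these two derivatives add up to
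\[
\frac{|Y_a\Phi-\Phi Y_a|^2}{4\sin^2(\beta/2)}+\frac{|Y_a\Phi+\Phi Y_a|^2}{4\cos^2(\beta/2)} .
\]

Define $S_\pm\geq0$ on ${\rm Hom}_M(V_k,V_m)$ by $\langle S_\pm\Phi,\Phi\rangle=\sum_a|Y_a\Phi\pm\Phi Y_a|^2$. The derivatives along $M$ contribute its Casimir operator, which equals $\frac12(c(m)+c(k))-\frac14(S_++S_-)$. Altogether,
\[
|\nabla\Phi|^2=|\partial_\beta\Phi|^2+\Big\langle\Big(\tfrac14S_-\cot^2\tfrac\beta2+\tfrac14S_+\tan^2\tfrac\beta2+\tfrac{c(m)+c(k)}2\Big)\Phi,\Phi\Big\rangle .
\]
After multiplication by $(\sin\beta)^{(N-2)/2}$, the operator $\mathcal C$ becomes \eqref{eq:L} plus a scalar, with
\[
\sa^2=S_-+\tfrac14(N-3)^2,\qquad \sbb^2=S_++\tfrac14(N-3)^2 .
\]
The sets $\{\cos\beta=\pm1\}$ have codimension $N-1\geq2$. So the functions vanishing near them are dense in $H^1(G)$, and the extension is the Friedrichs one.

Take the direct sum of all sectors with $\max(|m_1|,|k_1|)\leq p$. It is one matrix rotor, and it contains finitely many blocks. On each block, $L$ differs from $\Id\otimes H_\sigma$ by a scalar. Therefore the von Neumann algebra generated by $\cos\beta$ and $e^{\ii tL}$ contains the operators $\Id\otimes B^{(\omega)}$. By Lemma~\ref{lem:indep}, it contains every unitary operator $\bigoplus_\sigma\Id\otimes U'_\sigma$. By Theorem~\ref{thm:test}, these operators are fast.

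Rescale time and control to restore $A$ and $\delta$. The scalars on the blocks only produce phases that tend to $1$ with the duration. We obtain times $T_j\to0$ and controls $u_j$ such that $\Upsilon^{u_j,\sigma}_{T_j}\to U'_\sigma$ strongly, for all the signatures considered.

Choose $U'_\sigma=e^{\ii TAH_\sigma}U_\sigma$, and extend $u_j$ by zero to $[0,T]$. Then $\Upsilon^{u_j,\sigma}_T\to U_\sigma$. A diagonal argument as $p\to\infty$ proves (ii).\qed

\subsection{Proof of Proposition \ref{prop:geo}}
The geometric symmetries form a compact Lie group. By Cartan's theorem \cite[Ch.~V, \S4]{Hel}, the identity component of the isometry group of $G$ consists of the maps $g\mapsto g_1gg_2^{-1}$. Such a map preserves $\cos\beta$ exactly when $(g_1e,g_2e)=\pm(e,e)$. So the identity component of the group of geometric symmetries is the image of $K\times K$.

It follows that geometric symmetries permute the sectors through a finite group, and that they preserve the number $\dim V_m\cdot\dim V_k$.

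For $N=3$, the signature records $\max(|m|,|k|)$ and $q$. It determines $(m,k)$ up to exchange and a common change of sign. These operations are realized by the two maps given in the introduction. This proves (a).

For $N=4$ and $m\geq\frac32$, compare the even block of $(m,\frac12)$ with the odd block of $(m,\frac32)$. Their last boxes are $\{0\}$ and $\{1\}$, so their signatures agree. The products of the dimensions are $2m$ and $6m$. This proves (b) for $N=4$; for $N\geq5$ it follows from (c).

Let $N\geq5$, so that $r\geq2$. Exchanging $m_1$ and $k_1$ preserves the boxes and the charge. By Weyl's formula, it multiplies $\dim V_m\cdot\dim V_k$ by
\[
\prod_{j\geq2}\frac{(k_1^2-m_j^2)(m_1^2-k_j^2)}{(m_1^2-m_j^2)(k_1^2-k_j^2)}
=\prod_{j\geq2}\left(1-\frac{(m_1^2-k_1^2)(m_j^2-k_j^2)}{(m_1^2-m_j^2)(k_1^2-k_j^2)}\right).
\]
If $|m_j|>|k_j|$ for all $j$, every factor lies in $(0,1)$, so the orbit changes.

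Finally, fix $\nu\in\mathbf N$. For $0\leq p\leq\nu$, take the sector whose unshifted highest weights are $(\nu,p,0,\dots,0)$ and $(p,0,\dots,0)$. Its charge is $0$, its first box depends only on $\nu$, and all its other boxes have one site. These $\nu+1$ sectors have the same signature, which completes (c).\qed

\section{An example in dimension five}\label{sec:ex}
Let $N=5$, so that $\dim V_m=m_1^2-m_2^2$. Consider the two sectors
\[
m=(4,1),\ k=(3,0)\qquad\text{and}\qquad m=(4,0),\ k=(3,1).
\]
They are built on representations of $K\times K$ of dimensions $135$ and $128$, so no geometric symmetry exchanges them.

Both have $q=0$, $I_1=\{\frac92,\frac{11}2,\dots\}$ and $I_2=\{\frac32,\frac52\}$. The graph of $B$ is a ladder. With $s=l_1+\frac12$, the squared entries along the lower rail, along the upper rail and on the rungs are
\[
\frac{(s^2-9)(s^2-16)}{(4s^2-1)(s^2-4)},\qquad
\frac{(s^2-1)(s^2-16)}{(4s^2-1)(s^2-4)},\qquad
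\frac{12}{(l_1^2-\frac94)(l_1^2-\frac{25}4)} .
\]
As a check, the diagonal entry of \eqref{eq:double} at $l=(\frac92,\frac32)$ reads $11\cdot\frac{16}{231}+5\cdot\frac1{21}=1$.

Whatever the field, the two sectors undergo the same transitions, and their propagators on $\mathcal K_\sigma$ differ by the factor $e^{-\ii T(C-A)}$. Their common evolution can be prescribed approximately in any time, independently of the blocks with other signatures.

\section{Conclusion}
In every dimension, the signature is a complete invariant for the approximate single-input control of the symmetric rotor. Only in dimension three is it explained by isometries. Since Lemma~\ref{lem:entries} identifies the operator $\cos\beta$ itself, the relations persist under any bounded interaction that is a function of time and of $\beta$, such as a polarizability term.

Two questions remain. We have no description of the partial exchanges as explicit integral transforms on ${\rm SO}(N)$. Our controls also have unbounded amplitudes, and we have not estimated their cost.

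\end{document}
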